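# A Short Proof of Convergence for Alternating Proximal Algorithms with Quadratic Coupling

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Attouch, Bolte, Redont and Soubeyran for the algorithm

$$\begin{cases} x_{k+1} = \operatorname{argmin}\{f(\xi) + \frac{\mu}{2}Q(\xi, y_k) + \frac{\alpha}{2}\|\xi - x_k\|^2 :\ \xi \in \mathcal{X}\}\\ y_{k+1} = \operatorname{argmin}\{g(\eta) + \frac{\mu}{2}Q(x_{k+1}, \eta) + \frac{\nu}{2}\|\eta - y_k\|^2 :\ \eta \in \mathcal{Y}\}.\end{cases}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f,g$ are closed convex proper functions, $Q$ is a continuous nonnegative quadratic form, and $\alpha,\mu,\nu>0$. If $f+g+\frac\mu2Q$ attains its minimum, then the iterates converge weakly to a minimum point, the steps tend to zero, and $f$, $g$, $Q$ each converge to their value at the limit.

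We place the origin at a minimum point and attach a real polynomial $p$ of degree at most two to each iteration. The inequality $p'(1)\le0$ is then the only estimate needed on the iterates. The same polynomial handles $n$ blocks coupled by pairwise nonnegative forms, as well as the corresponding maximal monotone inclusions when they have a solution.

*Keywords:* Convex optimization, alternating minimization, proximal algorithm, weak coupling, costs-to-move, monotone inclusions

*Mathematics Subject Classification:* 65K05, 49M27, 47H05, 90C25

## 1. Introduction

### 1.1. Statement of the problem.

This note concerns the structured problem

$$\min\Big\{L(x,y)=f(x)+g(y)+\tfrac12Q(x,y):\ x\in\mathcal X,\ y\in\mathcal Y\Big\},\tag{1}$$

where

- $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces of any dimension;
- $f$ and $g$ are closed convex proper functions;
- $Q$ is a continuous nonnegative quadratic form, which may be degenerate.

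We suppose that (1) has a solution. We also take $\alpha=\mu=\nu=1$. This loses no generality, since one can replace $Q$ by $\mu Q$ and multiply the two inner products by $\alpha$ and $\nu$.

For the strong coupling $Q(x,y)=\|x-y\|^2$, Acker and Prestel [1] proved that plain alternating minimization converges weakly. Costs-to-move were added to the scheme by Attouch, Redont and Soubeyran [3]. With these terms, Attouch, Bolte, Redont and Soubeyran [2, Theorem 2.1] obtained weak convergence for every $Q$ as above, including the weak coupling $\|Ax-By\|^2$. Our purpose is to prove their theorem, with all its conclusions, by a simpler argument.

### 1.2. Description of the proof.

Translating the variables changes $Q$ by an affine function, which can be shared out between $f$ and $g$. If the new origin is a minimum point, the resulting functions are nonnegative and vanish at $0$. Every term in the two subproblems is then nonnegative.

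Each subproblem prefers its solution to $t$ times its solution, for $0<t<1$. We add these two comparisons and bound the convex functions by their chords. This gives a polynomial $p$ of degree at most two with $p'(1)\le0$. That inequality says that the optimal values of the subproblems are dominated by a telescoping series, so each of their terms tends to zero.

### 1.3. Link with earlier proofs.

The proof in [2] has two stages. First, the monotonicity of $\partial f$ and $\partial g$, together with two polarization identities, shows that $z_k=(x_k,y_k)$ is Fejér monotone for the norm

$$N(x,y)=\big(\|x\|^2+\|y\|^2+Q(0,y)\big)^{1/2}.\tag{2}$$

Second, subgradients of $L$ tending to zero are constructed, in order to show that the sequence is minimizing. Opial's lemma [14] gives weak convergence, and a semicontinuity argument separates the limits of $f$, $g$ and $Q$. In finite dimension, convergence of the iterates also follows from the longer analysis of a proximal ADMM by Chen, Li, Liu and Ye [10].

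The shortest earlier route that we know of uses a descent inequality of the type

$$2L(z_{k+1})+N(z_{k+1}-z)^2\le 2L(z)+N(z_k-z)^2 .\tag{3}$$

Such inequalities underlie the rate estimates of Chambolle and Pock [8] and of Chambolle, Tan and Vaiter [9]. Relatives include the five-point property of Csiszár and Tusnády [11], the treatment of strong coupling in [4], and the inexact version without costs-to-move in [12, Lemma 1]. To obtain (3), one writes a strong convexity inequality for each half-step, expands the coupling at four points, and estimates the remaining mixed term. Opial's lemma and the semicontinuity argument then complete the theorem.

The proof below needs neither the subdifferentials and polarization identities of [2] nor its second stage. Unlike the route through (3), it uses no strong convexity lemma and produces no mixed term. It also controls $f$, $g$ and $Q$ individually, so their limits need not be separated afterwards. The only added step is the change of origin.

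Several ingredients are borrowed:

- The norm (2) comes from [2], where our inequality (7) appears without its first two terms.
- The argument for uniqueness of the cluster point is Opial's [14].
- Identity (4) is the usual splitting of an optimality gap into Bregman distances and a quadratic part; see for instance [15, (2.3)].
- Varying along a segment is the classical way to study a proximal point [13].
- For strong coupling, summability of the optimality gaps is in [5].

Our contribution is to treat a whole iteration by one scalar polynomial, from whose coefficients the estimate can be read off.

## 2. The case of two blocks.

### 2.1. The variational setting.

The hypotheses are those of [2]:

$$(\mathcal H)\quad\begin{cases}\text{- } \mathcal X,\ \mathcal Y \text{ are real Hilbert spaces;}\\ \text{- } f:\mathcal X\to\mathbb R\cup\{+\infty\},\ g:\mathcal Y\to\mathbb R\cup\{+\infty\}\text{ are closed, convex and proper;}\\ \text{- } Q \text{ is a continuous nonnegative quadratic form on }\mathcal X\times\mathcal Y;\\ \text{- } L(x,y)=f(x)+g(y)+\frac12Q(x,y)\text{ attains its minimum.}\end{cases}$$

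We write $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, denote by $q$ the symmetric bilinear form with $q(z,z)=Q(z)$, and define $N$ by (2). Starting from any $z_0=(x_0,y_0)$, the algorithm is

$$(\mathcal A)\quad\begin{cases} x_{k+1} = \operatorname{argmin}\{f(\xi) + \frac12Q(\xi, y_k) + \frac12\|\xi - x_k\|^2 :\ \xi \in \mathcal{X}\}\\ y_{k+1} = \operatorname{argmin}\{g(\eta) + \frac12Q(x_{k+1}, \eta) + \frac12\|\eta - y_k\|^2 :\ \eta \in \mathcal{Y}\}.\end{cases}$$

Both objectives are closed, proper and strongly convex. Hence the iterates are well defined, and $f(x_{k+1})$ and $g(y_{k+1})$ are finite.

**Theorem 2.1** ([2, Theorem 2.1])**.** *Assume $(\mathcal H)$ and let $z_k=(x_k,y_k)$ be given by $(\mathcal A)$. Then $L(z_k)\to\min L$, and $(z_k)$ converges weakly to a minimum point $z_\infty=(x_\infty,y_\infty)$ of $L$. In addition,*

$$f(x_k)\to f(x_\infty),\qquad g(y_k)\to g(y_\infty),\qquad Q(z_k)\to Q(z_\infty),\qquad \|z_{k+1}-z_k\|\to0 .$$

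**Proof.** **a.** *Change of origin.* Let $\bar z=(\bar x,\bar y)$ be any minimum point of $L$, and set

$$F(u)=f(\bar x+u)-f(\bar x)+q(\bar z,(u,0)),\qquad G(v)=g(\bar y+v)-g(\bar y)+q(\bar z,(0,v)).$$

Expanding $Q$ around $\bar z$ gives

$$L(\bar x+u,\bar y+v)-\min L=F(u)+G(v)+\tfrac12Q(u,v).\tag{4}$$

By the same expansion, $w_k=(u_k,v_k)=z_k-\bar z$ obeys $(\mathcal A)$ with $F,G$ in place of $f,g$, since the objectives change only by constants. The functions $F$ and $G$ are convex and vanish at $0$, so

$$F(tu)\le tF(u),\qquad G(tv)\le tG(v)\qquad(0<t\le1).\tag{5}$$

By (4) at $(tu,0)$ and (5), we have $0\le tF(u)+\frac{t^2}2Q(u,0)$. Dividing by $t$ and letting $t\to0$ gives $F\ge0$. Likewise $G\ge0$.

**b.** *The polynomial.* Fix $k$ and put

$$p(t)=2tF(u_{k+1})+2tG(v_{k+1})+Q(tu_{k+1},v_k)+Q(u_{k+1},tv_{k+1})+\|tw_{k+1}-w_k\|^2.\tag{6}$$

The sum of the two minimal values in the translated algorithm is $\frac12p(1)$. By (5), the sum of the same two objectives at $tu_{k+1}$ and $tv_{k+1}$ is at most $\frac12p(t)$. Hence $p(1)\le p(t)$ for $0<t\le1$, and so $p'(1)\le0$.

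For any polynomial $p(t)=at^2+bt+c$ one has $p'(1)=p(1)+a-c$. From (6),

$$a=Q(u_{k+1},0)+N(w_{k+1})^2,\qquad c=Q(u_{k+1},0)+N(w_k)^2 .$$

Thus $p(1)\le c-a$, that is,

$$2F(u_{k+1})+2G(v_{k+1})+Q(u_{k+1},v_k)+Q(w_{k+1})+\|w_{k+1}-w_k\|^2\le N(w_k)^2-N(w_{k+1})^2.\tag{7}$$

**c.** *Passage to the limit.* The five terms on the left of (7) are nonnegative. Therefore $N(z_k-\bar z)$ is nonincreasing, hence convergent, and all five terms tend to $0$. In particular $(z_k)$ is bounded, $\|z_{k+1}-z_k\|\to0$, and $L(z_k)\to\min L$ by (4). Being closed and convex, $L$ is weakly lower semicontinuous, so every weak cluster point of $(z_k)$ is a minimum point.

Let $z'$ and $z''$ be two weak cluster points. The function $h(z)=N(z-z')^2-N(z-z'')^2$ is continuous and affine. Since both points can serve as $\bar z$, the sequence $h(z_k)$ converges. Its limit equals both $h(z')=-N(z'-z'')^2$ and $h(z'')=N(z'-z'')^2$, so $z'=z''$. Thus $(z_k)$ converges weakly to a minimum point $z_\infty$.

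Finally take $\bar z=z_\infty$, so that $w_k\rightharpoonup0$. The quantities $f(x_k)-f(x_\infty)$, $g(y_k)-g(y_\infty)$ and $Q(z_k)-Q(z_\infty)$ differ from $F(u_k)$, $G(v_k)$ and $Q(w_k)$, respectively, by continuous linear functions of $w_k$. They therefore tend to $0$. $\square$

The remaining sections interpret and extend this proof, and are not needed for it.

### 2.2. A model example.

When $Q(x,y)=\|Ax-By\|^2$, with $A$ and $B$ continuous linear maps into a Hilbert space $\mathcal Z$, the norm $N$ has a geometric meaning. On $\mathcal X\times\mathcal Y\times\mathcal Z$, define

$$\Phi(\xi,\eta,\zeta)=f(\xi)+\delta_{\{0\}}(\zeta-A\xi),\qquad \Psi(\xi,\eta,\zeta)=g(\eta)+\delta_{\{0\}}(\zeta-B\eta),$$

where $\delta_{\{0\}}$ is the indicator function of $\{0\}$. By the definition of the proximal map,

$$(x_k,y_k,By_k)\ \xrightarrow{\ \operatorname{prox}_\Phi\ }\ (x_{k+1},y_k,Ax_{k+1})\ \xrightarrow{\ \operatorname{prox}_\Psi\ }\ (x_{k+1},y_{k+1},By_{k+1}).$$

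So $(\mathcal A)$ is the iteration of Acker and Prestel in a larger space, and $N(x,y)$ is the ordinary norm of $(x,y,By)$. Viewing a proximal term as a coupling with a copy of the variable is a classical device [6, Section 3.4.3].

### 2.3. The monotone setting.

Let $\mathcal X,\mathcal Y,Q$ be as in $(\mathcal H)$. Let $M_1$ and $M_2$ be maximal monotone operators on $\mathcal X$ and $\mathcal Y$, and set $T=(M_1,M_2)+\frac12\nabla Q$. The algorithm becomes

$$(\mathcal A')\quad\begin{cases} r_{k+1}+\frac12\nabla_xQ(x_{k+1},y_k)+x_{k+1}-x_k=0, & r_{k+1}\in M_1(x_{k+1}),\\ s_{k+1}+\frac12\nabla_yQ(x_{k+1},y_{k+1})+y_{k+1}-y_k=0, & s_{k+1}\in M_2(y_{k+1}).\end{cases}$$

We use three standard facts about a maximal monotone operator $M$ on a Hilbert space [7]:

- $(I+M)^{-1}$ is single-valued and everywhere defined;
- adding a continuous affine monotone map to $M$ preserves maximal monotonicity;
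- the graph of $M$ is sequentially closed for weak-strong convergence.

In particular, $(\mathcal A')$ is well defined and $T$ is maximal monotone.

**Theorem 2.2** ([2, Theorem 2.2])**.** *In this setting, if $T$ has a zero, then the sequence given by $(\mathcal A')$ converges weakly to a zero of $T$, and $\|z_{k+1}-z_k\|\to0$.*

**Proof.** Let $\bar z$ be any zero of $T$, so that $(\bar r,\bar s)=-\frac12\nabla Q(\bar z)$ lies in $M_1(\bar x)\times M_2(\bar y)$. By linearity, $w_k=z_k-\bar z$ satisfies the two equations of $(\mathcal A')$ with $r_{k+1}-\bar r$ and $s_{k+1}-\bar s$ in place of $r_{k+1}$ and $s_{k+1}$.

In (6), replace $F(u_{k+1})$ by $\langle r_{k+1}-\bar r,u_{k+1}\rangle$ and $G(v_{k+1})$ by $\langle s_{k+1}-\bar s,v_{k+1}\rangle$. Both numbers are nonnegative by monotonicity. Pairing the two translated equations with $2u_{k+1}$ and $2v_{k+1}$ and adding gives $p'(1)=0$. Hence (7) holds with these replacements. It follows that $N(z_k-\bar z)$ converges and $\|z_{k+1}-z_k\|\to0$.

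Cluster points are identified as in [2]. By $(\mathcal A')$, the set $T(z_{k+1})$ contains

$$z_k-z_{k+1}+\big(\tfrac12\nabla_xQ(0,y_{k+1}-y_k),\,0\big),$$

which tends strongly to $0$. So every weak cluster point is a zero of $T$, and the function $h$ of step **c** shows that there is only one. $\square$

## 3. The case of n blocks.

### 3.1. The variational setting.

We now assume

$$(\mathcal H_n)\quad\begin{cases}\text{- } f_i \text{ is closed, convex and proper on a real Hilbert space }\mathcal X_i,\ 1\le i\le n;\\ \text{- } Q(z)=\sum_{i<j}Q_{ij}(x_i,x_j)\text{ for } z=(x_1,\dots,x_n),\text{ where each } Q_{ij}\text{ is a}\\ \quad\text{continuous nonnegative quadratic form on }\mathcal X_i\times\mathcal X_j;\\ \text{- } L(z)=\sum_if_i(x_i)+\frac12Q(z)\text{ attains its minimum.}\end{cases}$$

The blocks of $z_k=(x_{1,k},\dots,x_{n,k})$ are updated in the order $i=1,\dots,n$:

$$(\mathcal A_n)\quad x_{i,k+1}=\operatorname*{argmin}_{\xi\in\mathcal X_i}\Big\{f_i(\xi)+\tfrac12Q(x_{1,k+1},\dots,x_{i-1,k+1},\xi,x_{i+1,k},\dots,x_{n,k})+\tfrac12\|\xi-x_{i,k}\|^2\Big\}.$$

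**Theorem 3.1** ([2, Theorem 3.1])**.** *Assume $(\mathcal H_n)$. The sequence given by $(\mathcal A_n)$ is minimizing and converges weakly to a minimum point $z_\infty$ of $L$. In addition, $f_i(x_{i,k})\to f_i(x_{i,\infty})$ for every $i$, $Q(z_k)\to Q(z_\infty)$, and $\|z_{k+1}-z_k\|\to0$.*

**Proof.** Step **a**, applied to each block, gives convex functions $F_i\ge0$ with $F_i(0)=0$. They satisfy the analogue of (4), and $w_k=(u_{i,k})_i=z_k-\bar z$ obeys $(\mathcal A_n)$ with $F_i$ in place of $f_i$.

From the $i$-th subproblem, drop the terms of $Q$ that do not involve block $i$, since they are constant. Each $Q_{ij}$ then occurs in exactly two subproblems, and (6) becomes

$$p(t)=2t\sum_iF_i(u_{i,k+1})+\sum_{i<j}\big[Q_{ij}(tu_{i,k+1},u_{j,k})+Q_{ij}(u_{i,k+1},tu_{j,k+1})\big]+\|tw_{k+1}-w_k\|^2.\tag{8}$$

As in step **b**, $p(1)\le p(t)$ for $0<t\le1$, so $p'(1)\le0$. Put

$$N(w)^2=\|w\|^2+\sum_{i<j}Q_{ij}(0,u_j),\qquad C=\sum_{i<j}Q_{ij}(u_{i,k+1},0).$$

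The coefficient of $t^2$ in (8) is $C+N(w_{k+1})^2$, and the constant term is $C+N(w_k)^2$. Therefore

$$2\sum_iF_i(u_{i,k+1})+Q(w_{k+1})+\|w_{k+1}-w_k\|^2\le p(1)\le N(w_k)^2-N(w_{k+1})^2,\tag{9}$$

and step **c** applies with (9) in place of (7). $\square$

### 3.2. The monotone setting.

Let the spaces $\mathcal X_i$ and the form $Q$ be as in $(\mathcal H_n)$. Let $M_i$ be maximal monotone on $\mathcal X_i$, and set $T=(M_1,\dots,M_n)+\frac12\nabla Q$. For $i=1,\dots,n$, the point $x_{i,k+1}$ and the element $r_{i,k+1}\in M_i(x_{i,k+1})$ are determined by

$$(\mathcal A_n')\quad r_{i,k+1}+\tfrac12\nabla_{x_i}Q(x_{1,k+1},\dots,x_{i,k+1},x_{i+1,k},\dots,x_{n,k})+x_{i,k+1}-x_{i,k}=0 .$$

**Theorem 3.2** ([2, Theorem 3.2])**.** *In this setting, if $T$ has a zero, then the sequence given by $(\mathcal A'_n)$ converges weakly to a zero of $T$.*

**Proof.** Let $\bar z$ be any zero of $T$, and put $\bar r_i=-\frac12\nabla_{x_i}Q(\bar z)\in M_i(\bar x_i)$. In (8), replace $F_i(u_{i,k+1})$ by $\langle r_{i,k+1}-\bar r_i,u_{i,k+1}\rangle\ge0$. As in Theorem 2.2, $p'(1)=0$, so (9) holds with this replacement. Hence $N(z_k-\bar z)$ converges and $\|z_{k+1}-z_k\|\to0$.

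By $(\mathcal A_n')$, the element $(r_{i,k+1})_i+\frac12\nabla Q(z_{k+1})$ of $T(z_{k+1})$ is the image of $z_{k+1}-z_k$ under a fixed continuous linear map, so it tends strongly to $0$. Every weak cluster point is thus a zero of $T$, and uniqueness follows as in step **c**. $\square$

## References

[1] F. Acker, M.-A. Prestel: Convergence d'un schéma de minimisation alternée, Ann. Fac. Sci. Toulouse, V. Ser., Math. 2 (1980) 1–9.

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran: Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, J. Convex Analysis 15 (2008) 485–506.

[3] H. Attouch, P. Redont, A. Soubeyran: A new class of alternating proximal minimization algorithms with costs-to-move, SIAM J. Optim. 18 (2007) 1061–1081.

[4] S. Banert: Backward-backward splitting in Hadamard spaces, arXiv:1309.5884 (2013).

[5] H. H. Bauschke, P. L. Combettes, S. Reich: The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005) 283–301.

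[6] D. P. Bertsekas, J. N. Tsitsiklis: Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs (1989).

[7] H. Brézis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam (1973).

[8] A. Chambolle, T. Pock: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015) 29–54.

[9] A. Chambolle, P. Tan, S. Vaiter: Accelerated alternating descent methods for Dykstra-like problems, J. Math. Imaging Vision 59 (2017) 481–497.

[10] C. Chen, M. Li, X. Liu, Y. Ye: Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights, arXiv:1508.00193 (2015).

[11] I. Csiszár, G. Tusnády: Information geometry and alternating minimization procedures, Statistics & Decisions, Suppl. 1 (1984) 205–237.

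[12] P. Häusner, J. Rudzusika, J. Sjölund, O. Öktem: Learning inexact alternating minimization for convex problems with quadratic coupling, arXiv:2611.12544 (2026).

[13] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[14] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[15] J. Park: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, preprint, arXiv:2612.49630.
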